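\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Trading Distinct Twiddle Factors for Operations\\ in Exact Linear FFT Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conventional size-$n$ fast Fourier transform (FFT) multiplies its data by $\Theta(n)$ different constants, or ``twiddle factors.'' By computer search on one fixed flowgraph, Haynal and Haynal found FFTs of sizes 32 and 64 that use only two or three, at a higher operation count. This raises the question of what a small table of twiddle factors must cost when $n$ is large and the flowgraph is arbitrary.

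We study this question for exact linear algorithms, which add data values and multiply them by stored constants, with $n\ge 8$ a power of two. We prove that an algorithm using at most $k$ distinct constants outside $\Q(i)$ performs at least $(n/8)^{1+1/k}$ multiplications by them. The graph, its depth and the size of the constants are unrestricted. For every $k\le\log_2 n$ we construct an FFT with $O(kn^{1+1/k})$ operations that uses $k$ roots of unity and a final scaling by a power of two. The lowest operation count is therefore $\Theta(n^{1+1/k})$ for every fixed $k$, and $n(\log n)^{O(1)}$ operations are possible exactly when $k=\Omega(\log n/\log\log n)$. For arbitrarily wired networks of unitary butterflies with root-of-unity twiddle factors, the lower bound improves to $\Omega(kn^{1+1/k})$ for $k\le\log_2 n$. In that class, $\Theta(\log n)$ distinct twiddle factors are necessary and sufficient for $O(n\log n)$ operations.
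\end{abstract}

\section{Introduction}

Since Cooley and Tukey \cite{CT} showed how to compute a size-$n$ discrete Fourier transform (DFT) in $O(n\log n)$ steps, much effort has gone into lowering the number of real floating-point operations, or FLOPs. The coefficient of $n\log_2 n$ fell to $4$ with the split-radix algorithm \cite{Yavne}, to $34/9$ with rescaled twiddle factors \cite{LVB,JF}, and to $15/4$ in work of Alman and Rao \cite{AR}. In 2026 the order of growth itself was lowered to $n(\log n)^{1-\delta}$, for a small $\delta>0$, with unrestricted constants \cite{OpenAI,YaoLiu}. The classical superlinear lower bounds hold only in restricted models. They assume bounded constants \cite{Morgenstern}, a special graph \cite{Papadimitriou}, or unitary gates \cite{Ailon}. If additions and rational multipliers are free, then $\Theta(n)$ multiplications are necessary and sufficient \cite{Winograd,HB}.

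Haynal and Haynal \cite{HH} parametrized the root-of-unity twiddle factor assignments of the common power-of-two flowgraph and searched them with an SMT solver. One of their experiments \cite[Section 4.4]{HH} limits a different resource, the number of \emph{distinct} twiddle factors. This is the size of a lookup table in software, or the number of kinds of constant multiplier in hardware. At size 32 they report 616 FLOPs with two nontrivial twiddle factors and 536 FLOPs with three, against 456 FLOPs with no limit. A recent paper \cite{Dict} determines the fewest distinct factors in the central stage of certain two-pass transforms. In both works the structure of the algorithm is fixed in advance.

This paper bounds the tradeoff between table size and operation count over all flowgraphs. Let $n=2^m\ge8$, and let the table have $k$ entries. We prove three results.

\begin{itemize}
\item Every linear algorithm for the DFT performs at least $(n/8)^{1+1/k}$ multiplications by table entries (Theorem \ref{thm:lower}). The entries may be any complex numbers. Additions and multipliers in $\Q(i)$ are free and unlimited. A version of this bound holds for lengths that are not powers of two.

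\item If the algorithm is a network of unitary gates and the entries are roots of unity, the bound improves to $\Omega(kn^{1+1/k})$ for $k\le m$, and it is $\Omega(nm/\log(2k/m))$ for $k>m$ (Theorem \ref{thm:unitary}).

\item For every $k\le m$, a table of $k$ roots of unity and a final scaling by a power of two suffice for $O(kn^{1+1/k})$ operations in total. The same construction matches the bound for unitary networks when $m^{\varepsilon}\le k\le 2^{m^{1-\varepsilon}}$, for any fixed $0<\varepsilon<1$ (Theorem \ref{thm:upper}).
\end{itemize}

To our knowledge, the first result is the first superlinear lower bound for the DFT that restricts a linear algorithm only in its number of distinct constants. Counting monomials, in the manner of Shoup and Smolensky \cite{SS}, shows that a small table forces \emph{some} path of the flowgraph to be long. The difficulty is to show that the $n$ outputs cannot share this work. We do so by running all Galois conjugates of the flowgraph at once. Conjugating an algorithm is an old source of lower bounds, used for example by Heintz and Sieveking \cite{HS}. Here it turns the DFT into multiplication by every character of the Galois group. We then find a subspace that the table entries nearly preserve and the characters do not.

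Our results concern exact arithmetic, and every costly constant that multiplies a data value must come from the table. A program that generates new twiddle factors at run time is charged for each value it uses. The constants hidden in our upper bound are large, and we make no claim about practical speed.

After the definitions, Section \ref{sec:lower} proves the bound for arbitrary flowgraphs and Section \ref{sec:unitary} proves the bound for unitary networks. Section \ref{sec:upper} constructs the matching FFTs. We finish with the resulting thresholds and the questions that remain open.

\subsection{Definitions}
\label{sec:definitions}

Let $\omega_n=e^{-2\pi i/n}$. The DFT maps $(a_0,\dots,a_{n-1})$ to the values
\[
X(\ell)=\sum_{j=0}^{n-1}a_j\,\omega_n^{j\ell},\qquad \ell\in\Z/n,
\]
and $F_n$ denotes its matrix. Section \ref{sec:lower} allows any length $n$. Elsewhere $n=2^m$.

\begin{definition}
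A \textbf{flowgraph} is a finite sequence of operations on the inputs $a_j$. Each operation adds or subtracts two earlier values, or multiplies an earlier value by a constant. Values may be reused any number of times. The flowgraph \textbf{computes the DFT} if every $X(\ell)$ occurs among its values, identically in the inputs.
\end{definition}

\begin{definition}
A \textbf{table} of size $k\ge1$ is a list of nonzero complex numbers $\theta_1,\dots,\theta_k$. A flowgraph \textbf{uses} this table if each of its constants either lies in $\Q(i)$ or equals some $\theta_t^{\pm1}$. A multiplication by $\theta_t^{\pm1}$ is \textbf{costly}. We write $M_t$ for the number of multiplications by $\theta_t^{\pm1}$, and $M=\sum_t M_t$.
\end{definition}

A root of unity and its complex conjugate thus share one entry. Our lower bounds count only the costly multiplications. Our upper bounds on operations count all additions, subtractions and multiplications other than sign changes. Each of these takes at most 6 FLOPs.

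\section{A Lower Bound for Arbitrary Flowgraphs}
\label{sec:lower}

Fix a flowgraph that computes the size-$n$ DFT and uses a table of size $k$. In this section we replace it by a flowgraph that acts on functions, attach a cost to each multiplier, and compare the cost of the table entries with the cost of the result.

\subsection{Conjugate Flowgraphs}

Let $G$ be the Galois group of $\Q(i,\omega_n)$ over $\Q(i)$. We view $G$ as a subgroup of $(\Z/n)^\times$, where $\sigma$ sends $\omega_n$ to $\omega_n^\sigma$. Put $N=|G|$. Then $N\ge\varphi(n)/2$, where $\varphi$ is Euler's function, and $N=n/4$ when $n=2^m\ge4$. Let $\widehat G$ be the group of the $N$ characters $\chi:G\to\C^\times$.

The field $\Q(i,\omega_n,\theta_1,\dots,\theta_k)$ is finitely generated, so each $\sigma\in G$ extends to an embedding $\tilde\sigma$ of this field in $\C$. Fix one extension for each $\sigma$.

\begin{definition}
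Define the nowhere zero functions $z_t:G\to\C$ by $z_t(\sigma)=\tilde\sigma(\theta_t)$. The \textbf{conjugate flowgraph} at $\sigma$ is obtained by replacing every $\theta_t^{\pm1}$ with $z_t(\sigma)^{\pm1}$.
\end{definition}

The entries of the matrix computed by the flowgraph are Laurent polynomials in the $\theta_t$ with coefficients in $\Q(i)$. Applying $\tilde\sigma$ to them shows that the conjugate flowgraph computes the matrix $(\omega_n^{\sigma j\ell})$. Its output at position $\ell$ is therefore $X(\sigma\ell)$.

\begin{prop}
\label{prop:diagonal}
There are complex linear maps, independent of $\sigma$, which when placed before and after the conjugate flowgraph make it compute a diagonal matrix of size $\varphi(n)$. The diagonal entries are the numbers $\chi(\sigma)$, and each $\chi\in\widehat G$ occurs $\varphi(n)/N$ times.
\end{prop}

\begin{proof}
Let $c$ run through coset representatives of $G$ in $(\Z/n)^\times$. Define $e_{c,\chi}\in\C^{\Z/n}$ by $e_{c,\chi}(c\tau)=\chi(\tau)$ for $\tau\in G$, with value zero outside $cG$. These $\varphi(n)$ vectors are linearly independent, and $e_{c,\chi}(\sigma\ell)=\chi(\sigma)e_{c,\chi}(\ell)$ for every $\ell$. Hence the conjugate flowgraph maps
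\[
\sum_{c,\chi}u_{c,\chi}\,F_n^{-1}e_{c,\chi}\quad\text{to}\quad\sum_{c,\chi}\chi(\sigma)\,u_{c,\chi}\,e_{c,\chi}.
\]
The first linear map forms the left side from the numbers $u_{c,\chi}$. The second reads off the coefficients of the $e_{c,\chi}$ on the right.
\end{proof}

Now let $S$ be a nonempty subset of $G$, and run this extended flowgraph for all $\sigma\in S$ together. Every value becomes a function in $\C^S$. A costly multiplication becomes pointwise multiplication by $z_t^{\pm1}$. Every other operation is a linear combination with constant coefficients. An input function $u_{c,\chi}$ produces the output function $\chi\cdot u_{c,\chi}$.

\subsection{The Leak of a Multiplier}

\begin{definition}
Let $U$ be a subspace of $\C^S$, and let $g$ be a nowhere zero function on $S$. The \textbf{leak} of $g$ is
\[
\delta_U(g)=\dim U-\dim(U\cap gU)=\dim(U+gU)-\dim U.
\]
\end{definition}

Multiplication by $g^{-1}$ carries $U\cap gU$ onto $g^{-1}U\cap U$, so $\delta_U(g^{-1})=\delta_U(g)$.

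\begin{example}
Let $g(\sigma)=\omega_n^\sigma$, and let $U$ be spanned by $1,g,\dots,g^{s-1}$, where $1\le s<|S|$. Then $\dim U=s$ and $\delta_U(g)=1$.
\end{example}

\begin{prop}
\label{prop:leak}
For every $S$ and $U$,
\[
\frac{\varphi(n)}{N}\sum_{\chi\in\widehat G}\delta_U(\chi)\;\le\;\sum_{t=1}^kM_t\,\delta_U(z_t).
\]
\end{prop}

\begin{proof}
Start with the space $U^{\varphi(n)}$ of input tuples whose entries all lie in $U$. Visit the operations in order, and shrink this space so that every value computed so far lies in $U$. A linear combination with constant coefficients needs no shrinking. At a multiplication by $g=z_t^{\pm1}$, the operand is a linear function of the inputs with values in $U$. Requiring it to lie in $U\cap g^{-1}U$ imposes at most $\delta_U(z_t)$ linear conditions.

The final space has codimension at most $\sum_tM_t\delta_U(z_t)$ in $U^{\varphi(n)}$. On it every output $\chi\cdot u_{c,\chi}$ lies in $U$. It is therefore contained in $\bigoplus_{c,\chi}(U\cap\chi^{-1}U)$, whose codimension is the left side of the inequality.
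\end{proof}

\subsection{Choosing the Subspace}

We want the $z_t$ to have small leak and the characters to have large leak. Polynomials of low degree in the $z_t$ meet the first requirement. They need not meet the second on all of $G$, because we have no control over the position of the points $(z_1(\sigma),\dots,z_k(\sigma))$. For this reason we pass to a subset on which the points are most crowded.

\begin{definition}
\label{def:crowded}
Fix positive integers $s_1,\dots,s_k$. Let $P\subseteq\C^G$ be spanned by the monomials $z_1^{\alpha_1}\cdots z_k^{\alpha_k}$ with $0\le\alpha_t<s_t$. For $T\subseteq G$, let $\rho(T)$ be the dimension of the space $P|_T$ of restrictions to $T$. A \textbf{crowded set} is a nonempty $S\subseteq G$ that minimizes $\rho(S)/|S|$.
\end{definition}

From now on $S$ is a crowded set, $\gamma=\rho(S)/|S|$, and $U=P|_S$. Since $1\in P$, we have $\dim U\ge1$. By minimality,
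\begin{equation}
\label{eq:crowded}
\gamma\le\frac{s_1\cdots s_k}{N}\qquad\text{and}\qquad\rho(T)\ge\gamma|T|\ \text{ for all }T\subseteq G.
\end{equation}

\begin{prop}
\label{prop:small}
For every $t$, we have $\delta_U(z_t)\le(\dim U)/s_t$.
\end{prop}

\begin{proof}
Let $Y\subseteq\C^S$ be spanned by the monomials of Definition \ref{def:crowded} that have $\alpha_t=0$. Put $V_0=0$ and $V_j=Y+z_tY+\dots+z_t^{j-1}Y$. For $j\ge1$, multiplication by $z_t$ maps $V_j/V_{j-1}$ onto $V_{j+1}/V_j$. The dimensions of these quotients therefore do not increase. The first $s_t$ of them sum to $\dim U$, because $V_{s_t}=U$. The next one equals $\delta_U(z_t)$, because $V_{s_t+1}=U+z_tU$.
\end{proof}

For the characters we use the principle that an almost invariant subspace is close to an invariant one. This is due to Wagner \cite{Wagner}, and Kazhdan and Polishchuk \cite{KP} made it quantitative. We need a sharp averaged form, which we derive from the standard fact that the maximizers of a supermodular function form a lattice.

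\begin{prop}
\label{prop:large}
We have $\displaystyle\frac1N\sum_{\chi\in\widehat G}\delta_U(\chi)\ge(1-\gamma)\dim U$.
\end{prop}

\begin{proof}
For a subspace $W\subseteq\C^S$, put
\[
h(W)=\frac1N\sum_{\chi\in\widehat G}\dim(W\cap\chi U)-\gamma\dim W.
\]
The claim is that $h(U)\le0$. We show that the maximum of $h$ is at most $0$. The maximum exists because $h$ takes finitely many values.

First we find an invariant maximizer. For any subspaces $W$, $W'$ and $A$, the space $(W+W')\cap A$ contains $(W\cap A)+(W'\cap A)$. Thus
\[
\dim\big((W+W')\cap A\big)+\dim(W\cap W'\cap A)\ge\dim(W\cap A)+\dim(W'\cap A).
\]
Since also $\dim(W+W')+\dim(W\cap W')=\dim W+\dim W'$, we obtain
\[
h(W+W')+h(W\cap W')\ge h(W)+h(W').
\]
The sum of two maximizers is therefore a maximizer, and there is a unique largest maximizer $W_0$. Because $\widehat G$ is a group, $h(\chi W)=h(W)$ for every $\chi$. Uniqueness gives $\chi W_0=W_0$.

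Next we evaluate $h(W_0)$. The characters span all functions on $G$, so $W_0$ is closed under multiplication by every function on $S$. Hence $W_0$ is the space of all functions supported on some $T\subseteq S$. By invariance, $\dim(W_0\cap\chi U)=\dim(W_0\cap U)$ for every $\chi$. The space $W_0\cap U$ is the kernel of the restriction of $U$ to $S\setminus T$. By \eqref{eq:crowded}, its dimension is
\[
\rho(S)-\rho(S\setminus T)\le\gamma|S|-\gamma|S\setminus T|=\gamma\dim W_0.
\]
Thus $h(W_0)\le0$.
\end{proof}

\subsection{The Cost of a Small Table}

\begin{theorem}
\label{thm:lower}
Suppose a flowgraph computes the size-$n$ DFT and uses a table of $k$ arbitrary nonzero complex numbers. Then for all positive integers $s_1,\dots,s_k$,
\begin{equation}
\label{eq:main}
\sum_{t=1}^k\frac{M_t}{s_t}\;\ge\;\varphi(n)\left(1-\frac{s_1\cdots s_k}{N}\right).
\end{equation}
If $\varphi(n)\ge4$, then $M\ge(\varphi(n)/4)^{1+1/k}$. In particular, for $n=2^m\ge8$,
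\[
M\ge(n/8)^{1+1/k}.
\]
\end{theorem}

\begin{proof}
Properties \ref{prop:leak}, \ref{prop:small} and \ref{prop:large} give
\[
\varphi(n)(1-\gamma)\dim U\le\sum_t\frac{M_t}{s_t}\dim U.
\]
Divide by $\dim U$ and apply \eqref{eq:crowded} to obtain \eqref{eq:main}.

If $\varphi(n)\ge4$, then $N\ge2$. Take every $s_t$ equal to $s=\lfloor(N/2)^{1/k}\rfloor$. Then $s^k\le N/2$ and $s\ge\frac12(N/2)^{1/k}\ge\frac12(\varphi(n)/4)^{1/k}$. Inequality \eqref{eq:main} gives $M\ge s\varphi(n)/2\ge(\varphi(n)/4)^{1+1/k}$.
\end{proof}

\begin{example}
For $n=8$ we have $N=2$ and $\varphi(n)=4$. With every $s_t=1$, inequality \eqref{eq:main} gives $M\ge2$, which the radix-2 FFT attains. For $n=2^{20}$ and $k=2$, the choice $s_1=s_2=295$ gives $M>10^8$. The whole split-radix FFT of that size takes fewer than $7.8\times10^7$ FLOPs.
\end{example}

The theorem also covers linear algorithms that treat real and imaginary parts separately. Set the imaginary inputs of such an algorithm to zero. What remains computes the two real matrices $\operatorname{Re}F_n$ and $\operatorname{Im}F_n$. Run it on complex data and combine the outputs with the free multiplier $i$. The result is a flowgraph for $F_n$ whose table consists of the irrational real constants of the algorithm.

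\section{A Sharper Bound for Unitary Networks}
\label{sec:unitary}

Theorem \ref{thm:lower} is only linear once $k$ reaches $\log n$. The common FFTs have an additional property, which is that every step is unitary after normalization. Under this assumption we gain a factor of $k$, and we also get a superlinear bound for much larger tables.

\begin{definition}
\label{def:unitary}
A \textbf{unitary network} acts on an array that initially holds the $n$ inputs and any number of zeros. Its table consists of roots of unity, of any orders. A costly gate multiplies one array entry by some $\theta_t^{\pm1}$. A free gate applies any unitary matrix with entries in $\Q(\omega_8)=\Q(i,\sqrt2)$. The network computes the DFT if $n$ designated entries finally hold the values $X(\ell)/\sqrt n$.

A \textbf{butterfly network} is a unitary network whose free gates are permutations, multiplications by powers of $i$, and butterflies $(a,b)\mapsto(a+b,a-b)/\sqrt2$.
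\end{definition}

After normalization, the radix-2, radix-4 and split-radix FFTs are butterfly networks. So are the FFTs with shared twiddle factors in \cite{HH}. The definition allows any other wiring and any number of butterflies. Put
\[
\Delta(n,k)=\begin{cases}k\,n^{1/k}&\text{if }1\le k\le m,\\[2pt] m/\log_2(2k/m)&\text{if }k>m,\end{cases}
\]
and let $\Lambda(k,D)$ be the number of $\alpha\in\Z^k$ with $|\alpha|=\sum_t|\alpha_t|\le D$.

\begin{theorem}
\label{thm:unitary}
Let $n=2^m\ge1024$, and suppose a unitary network with a table of size $k$ computes the DFT with $M$ costly gates. If $D\ge0$ is an integer with $\Lambda(k,D)\le n/32$, then
\[
M\ge\frac{n(D+2)}{4\pi}.
\]
Consequently $M\ge c_0\,n\,\Delta(n,k)$ for an absolute constant $c_0>0$.
\end{theorem}

\begin{proof}
We first show that the conjugate networks give $n/8$ orthonormal vectors. We then approximate them inside one space of dimension at most $\Lambda(k,D)$, and finally choose $D$.

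\emph{Conjugates.} Let $\sigma$ range over the $n/8$ residues modulo $n$ with $\sigma\equiv1\pmod 8$. The automorphism $\omega_n\mapsto\omega_n^\sigma$ fixes $\Q(\omega_8)$, so it fixes $\sqrt n$ and all free gates. Extend it to the table entries, and call their images $z_t(\sigma)$. These are again roots of unity.

For $|\lambda|=1$, let $V_\sigma(\lambda)$ be the matrix of the whole network after each multiplier $\theta_t^{\pm1}$ is replaced with $\lambda z_t(\sigma)^{\pm1}$. This matrix is unitary. For a matrix $V$ of the same size, let $R(V)$ be $\sqrt{2/n}$ times its block with rows at the odd-numbered outputs and columns at the inputs. We give these blocks the Frobenius inner product. Then $\|R(V)\|\le1$ whenever $V$ has operator norm at most $1$.

The block $E_\sigma=R(V_\sigma(1))$ has entries $(\sqrt2/n)\,\omega_n^{\sigma j\ell}$ with $\ell$ odd. Summing over $j$ shows that the $E_\sigma$ are orthonormal.

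\emph{Approximation.} Insert the factors $\lambda$ one gate at a time. This writes $V_\sigma(\lambda)-V_\sigma(1)$ as a sum of $M$ matrices of rank at most one, each of norm $|\lambda-1|$. The matrix $E_\sigma$ has operator norm $\sqrt{2/n}$. Therefore
\begin{equation}
\label{eq:drift}
\big|\langle R(V_\sigma(\lambda)),E_\sigma\rangle-1\big|\le\frac{2M}{n}\,|\lambda-1|.
\end{equation}
We average over the unit circle with the classical Fej\'er--Korovkin kernel
\[
K(\lambda)=\Big|\sum_{d=0}^Dc_d\lambda^d\Big|^2,\qquad c_d=\sqrt{\frac{2}{D+2}}\,\sin\frac{\pi(d+1)}{D+2}.
\]
The mean of $K$ is $\sum_dc_d^2=1$. Since $c_{-1}=c_{D+1}=0$, the mean of $K(\lambda)|\lambda-1|^2$ is
\[
\sum_{d=0}^{D+1}(c_d-c_{d-1})^2=2-2\cos\frac{\pi}{D+2}\le\Big(\frac{\pi}{D+2}\Big)^2.
\]
By Cauchy--Schwarz, the mean of $K(\lambda)|\lambda-1|$ is at most $\pi/(D+2)$. Let $H_\sigma$ be the mean of $K(\lambda)R(V_\sigma(\lambda))$. Then $\|H_\sigma\|\le1$, and \eqref{eq:drift} gives
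\[
|\langle H_\sigma,E_\sigma\rangle|\ge1-\frac{2\pi M}{n(D+2)}.
\]

The matrix $V_\sigma(\lambda)$ is a polynomial in $\lambda$. Its coefficient of $\lambda^d$ is a combination of the monomials $z(\sigma)^\alpha$ with $|\alpha|\le d$, with matrix coefficients that do not depend on $\sigma$. Averaging against $K$ removes all terms with $d>D$. Hence
\[
H_\sigma=\sum_{|\alpha|\le D}z(\sigma)^\alpha C_\alpha
\]
for matrices $C_\alpha$ independent of $\sigma$. Let $\mathcal E$ be their span. If $M<n(D+2)/(4\pi)$, the orthogonal projection of each $E_\sigma$ on $\mathcal E$ has norm greater than $1/2$. The squared norms of these projections sum to at most $\dim\mathcal E$. Thus $\Lambda(k,D)\ge\dim\mathcal E>n/32$, contrary to the hypothesis.

\emph{Choice of $D$.} Choosing the absolute values of the $\alpha_t$ and then their signs gives $\Lambda(k,D)\le2^{\min(k,D)}\binom{k+D}{k}$. For $D\ge1$ it follows that
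\begin{equation}
\label{eq:count}
\Lambda(k,D)\le\big(2e(1+D/k)\big)^k\quad\text{and}\quad\Lambda(k,D)\le\big(2e(1+k/D)\big)^D.
\end{equation}
Take $D=\lfloor\Delta(n,k)/(4096e)\rfloor$. It remains to check that $\Lambda(k,D)\le n/32$, which is clear if $D=0$.

If $k\le m$ and $n^{1/k}\ge128e$, then $2e(1+D/k)\le n^{1/k}/32$, and the first bound in \eqref{eq:count} suffices. Otherwise put $\kappa=\max(k,m)$ and $\mu=\log_2(2\kappa/m)\ge1$. Then $D\le m/(32\mu)$. The second bound in \eqref{eq:count} increases with both $D$ and $k$, so
\[
\log_2\Lambda(k,D)\le\frac{m}{32\mu}\log_2\big(2e(1+16\mu2^{\mu})\big)\le\frac{m}{32\mu}(8+2\mu)\le\frac m2\le m-5.\qedhere
\]
\end{proof}

\begin{example}
With $k=O(\log n)$ table entries, a unitary network needs $\Omega(n\log n)$ twiddle factor multiplications, however many butterflies it spends. With $k=n^{o(1)}$ entries it still needs a superlinear number.
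\end{example}

\section{Generating an FFT from a Small Table}
\label{sec:upper}

If exponents are written with $k$ digits, every $n^{th}$ root of unity is a product of $O(kn^{1/k})$ entries from a table of size $k$. We can afford only a constant number of such products per data value. A Cooley--Tukey FFT has $m-1$ stages of twiddle factors, and even with balanced splitting their exponents have about $m\log m$ bits in total. In this section we change the flowgraph so that the total is $O(m)$ bits.

The construction combines two known ideas. The polynomial transforms of Nussbaumer and Quandalle \cite{NQ} replace a root of unity with a signed cyclic shift, which costs nothing. Stasi\'nski \cite{Stasinski} uses them to reduce the multiplications in DFTs whose length has many prime factors. For our lengths, the shift behaves like an unknown conjugate of the desired root. We correct for this with the borrowed registers of Ben-Or and Cleve \cite{BC} and Buhrman et al.\ \cite{BCKLS}.

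\subsection{Registers and Layers}

Index the $n$ data values by $m$-bit strings. A \textbf{register} is a group of index bits, read as a nonnegative integer. We describe a linear map by its action on the basis vector $\ket{x,y,\dots}$ whose registers hold $x,y,\dots$. An invertible update of the registers only reorders the data and costs no arithmetic.

\begin{definition}
We use four kinds of \textbf{layer}.
\begin{itemize}
\item A \textbf{relabeling} is a permutation of the data with sign changes.
\item A \textbf{butterfly layer} applies $(a,b)\mapsto(a+b,a-b)$ along one index bit.
\item A \textbf{twiddle layer} of \textbf{width} $d\le m$ multiplies each value by some power of $\omega_{2^d}$.
\item A \textbf{direct layer} of width $b$ applies $F[\omega_{2^b}^{\pm1}]$ to one $b$-bit register.
\end{itemize}
Here $F[\zeta]\ket{x}=\sum_{y=0}^{2^b-1}\zeta^{xy}\ket{y}$, for a primitive $2^b$-th root of unity $\zeta$.
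\end{definition}

The next three subsections prove the following factorization.

\begin{prop}
\label{prop:layers}
Fix $0<\varepsilon<1$. For all integers $1\le w\le m$, a power of two times $F_n$ is a product of relabelings and
\begin{enumerate}
\item $O(m)$ butterfly layers,
\item $O((m/w)^\varepsilon)$ twiddle layers, whose widths sum to $O(m)$,
\item $O((m/w)^\varepsilon)$ direct layers, each of width at most $w$.
\end{enumerate}
The implied constants depend only on $\varepsilon$.
\end{prop}

Some steps below multiply the whole data vector by a fixed power of two. We omit these factors from the notation.

\subsection{A Root of Unity without Multiplications}

Let $B\ge1$, and set aside a register of $B-1$ bits. Identify its basis vectors with the monomials in $\C[Z]/(Z^{2^{B-1}}+1)$. For any integer function $f$ of the other registers, multiplication by $Z^f$ is a relabeling. We act on the reserved register only in this way, and no other step depends on its content.

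Multiplication by $Z$ is diagonalizable, and its eigenvalues are the primitive $2^B$-th roots of unity. Every layer preserves its eigenspaces. It is therefore enough to show that one fixed sequence of layers has the required effect on the other registers when $Z$ is replaced by any primitive $2^B$-th root $\eta$.

Fix such an $\eta$, and let $\sigma$ be an odd integer with $\omega_{2^B}=\eta^\sigma$. For $1\le b\le B$ put $\eta_b=\eta^{2^{B-b}}$, so that
\begin{equation}
\label{eq:sigma}
\omega_{2^b}=\eta_b^{\,\sigma}.
\end{equation}
Multiplication by a power of $\eta_b$ is a relabeling. The radix-2 FFT thus applies $F[\eta_b^{\pm1}]$ with $b$ butterfly layers and no twiddle layers. To turn $F[\eta]$ into the true DFT we must multiply a register by $\sigma$, using layers that do not depend on $\sigma$.

\subsection{Shears}

\begin{definition}
Let $x$ be a $b$-bit register, and let $f$ be an integer function of other registers. A \textbf{forward shear} of width $b$ is the update $x\leftarrow x+\sigma f\pmod{2^b}$. An \textbf{inverse shear} of width $b$ is the update $x\leftarrow x+\sigma^{-1}f\pmod{2^b}$.
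\end{definition}

The shift theorem for the DFT states that
\[
F[\zeta^{-1}]\,\operatorname{diag}_y(\zeta^{cy})\,F[\zeta]\,\ket{x}=2^b\ket{x+c \bmod 2^b}.
\]
By \eqref{eq:sigma} it gives both kinds of shear.
\begin{itemize}
\item Take $\zeta=\eta_b$ and the diagonal $\omega_{2^b}^{fy}$. This is a forward shear. It costs $2b$ butterfly layers and one twiddle layer of width $b$.
\item Take $\zeta=\omega_{2^b}$ and the diagonal $\eta_b^{fy}$. This is an inverse shear. It costs two direct layers of width $b$.
\end{itemize}
We use the second method only when $b\le w$. For larger $b$ we lift an inverse of $\sigma$ from lower precision by a Newton step.

Fix an integer $L\ge8$ with $L^\varepsilon\ge4$, and define
\[
Q(u,v)=v\sum_{d=0}^{L-1}(1-uv)^d,\qquad\text{so that}\qquad u\,Q(u,v)=1-(1-uv)^L.
\]
Expanding in monomials of $p$ and $q$ gives an identity of integer polynomials
\begin{equation}
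\label{eq:split}
Q(p'-p,\;q'-q)=\sum_{j=1}^JA_j(p',q')\,\Gamma_j(p,q),
\end{equation}
where $J$ depends only on $L$.

\begin{prop}
\label{prop:newton}
Let $b'=\lceil b/L\rceil$. An inverse shear of width $b$ can be performed with four forward shears of width $b$, four inverse shears of width $b'$, and relabelings. It borrows at most $(J+2)b$ index bits, in addition to those borrowed by the narrower shears. The borrowed bits are disjoint from $x$ and the arguments of $f$. They may hold any values, and they are restored.
\end{prop}

\begin{proof}
Borrow $b$-bit registers $p,r_1,\dots,r_J$ and a $b'$-bit register $q$. To \emph{toggle} is to replace their contents $p,q$ with
\[
p'=(p+\sigma)\bmod2^b,\qquad q'=(q+\sigma^{-1})\bmod2^{b'}.
\]
A toggle, or its undoing, takes one forward shear of width $b$ and one inverse shear of width $b'$, each with a constant function $\pm1$.

The integers $u=p'-p$ and $v=q'-q$ satisfy $u\equiv\sigma\pmod{2^b}$ and $uv\equiv1\pmod{2^{b'}}$. Hence $2^b$ divides $(1-uv)^L$, and $Q(u,v)\equiv\sigma^{-1}\pmod{2^b}$.

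The registers never hold $(p,q)$ and $(p',q')$ at the same time. We combine the two halves of \eqref{eq:split} by the method used for powers and polynomials in catalytic computation \cite{BCKLS,AFMSV}. All updates below are modulo $2^b$.
\begin{enumerate}
\item Toggle. Subtract $f\sum_jA_j(p',q')\,r_j$ from $x$. Undo the toggle.
\item Add $\Gamma_j(p,q)$ to $r_j$ for every $j$.
\item Toggle. Add $f\sum_jA_j(p',q')\,r_j$ to $x$. Undo the toggle.
\item Subtract $\Gamma_j(p,q)$ from $r_j$ for every $j$.
\end{enumerate}
Apart from the toggles, each update adds to one register a fixed function of the current contents of others. Such an update is a relabeling. The initial contents of the $r_j$ cancel between steps 1 and 3. The net change in $x$ is $f\,Q(u,v)\equiv\sigma^{-1}f$, and all other registers are restored.
\end{proof}

\begin{example}
For a small illustration of the lifting take $L=2$, so that $Q(u,v)=2v-uv^2$. Let $b=4$, $b'=2$ and $\sigma=11$. A toggle sends $(p,q)=(9,2)$ to $(4,1)$. Then $Q(-5,-1)=3$, which is the inverse of $11$ modulo $16$. Both registers wrapped around, and the result is still correct.
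\end{example}

Now apply Property \ref{prop:newton} recursively, starting at width $B$ and borrowing fresh registers at each level. Level $\nu$ has width $b_\nu=\lceil B/L^\nu\rceil$ and is called $4^\nu$ times. Stop at the first level $\nu_0$ with $b_{\nu_0}\le w$, and use direct layers there.

For $\nu<\nu_0$ we have $B/L^\nu>w\ge1$, and so $b_\nu\le2B/L^\nu$. Since $L\ge8$, $L^\varepsilon\ge4$ and $B\le m$,
\begin{equation}
\label{eq:geometric}
\sum_{\nu<\nu_0}4^\nu b_\nu\le4B\qquad\text{and}\qquad4^{\nu_0}\le4\,(m/w)^\varepsilon.
\end{equation}
An inverse shear of width $B$ therefore takes $O(B)$ butterfly layers, $O((m/w)^\varepsilon)$ twiddle layers of total width $O(B)$, and $O((m/w)^\varepsilon)$ direct layers of width at most $w$. It borrows at most $4(J+2)B$ bits.

\subsection{Assembling the Transform}

\begin{proof}[Proof of Property \ref{prop:layers}]
We first build a DFT on $2B$ of the index bits, and then cover all $m$ bits with a constant number of these.

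For $B$-bit registers $x$ and $g$, the three shears
\[
g\leftarrow g+\sigma x,\qquad x\leftarrow x-\sigma^{-1}g,\qquad g\leftarrow g+\sigma x
\]
send $(x,g)$ to $(-\sigma^{-1}g,\sigma x)$. One more relabeling gives the map
\[
\mathrm{Scale}:(x,g)\mapsto(\sigma x,\sigma^{-1}g).
\]
Let $\beta=2^B$. For $j=\beta x_1+x_2$ and $\ell=y_1+\beta y_2$,
\[
\omega_{\beta^2}^{j\ell}=\omega_\beta^{x_1y_1}\,\omega_{\beta^2}^{x_2y_1}\,\omega_\beta^{x_2y_2}.
\]
Start from $\ket{x_1,x_2,g}$, where $g$ is a borrowed register, and proceed as follows.
\begin{enumerate}
\item Apply Scale to the first and third registers, and then $F[\eta]$ to the first. By \eqref{eq:sigma}, the result is $\sum_{y_1}\omega_\beta^{x_1y_1}\ket{y_1,x_2,\sigma^{-1}g}$.
\item Apply the twiddle layer $\omega_{\beta^2}^{x_2y_1}$, of width $2B$.
\item Apply $F[\eta]$ to the second register. This sends $\ket{x_2}$ to $\sum_{y_2}\omega_\beta^{x_2y_2}\ket{\sigma y_2}$.
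\item Apply Scale to the third and second registers, in that order. This sends $(\sigma^{-1}g,\sigma y_2)$ to $(g,y_2)$.
\end{enumerate}
The outcome is $\sum_{y_1,y_2}\omega_{\beta^2}^{j\ell}\ket{y_1,y_2,g}$. Neither this vector nor the omitted power of two depends on $\eta$. Up to a relabeling, we have therefore applied $F_{2^{2B}}$ to $2B$ bits and the identity to all others, including the reserved register. The procedure involves at most $CB$ index bits, where $C=4J+12$. It is available whenever $B\le m/C$, and by \eqref{eq:geometric} its layers satisfy the three required bounds.

Finally, write $m$ as a sum of $O(C)$ parts, each equal to $1$ or to some $2B$ with $1\le B\le m/C$. If $m<2C$, use only parts equal to $1$. Otherwise use as many parts $2\lfloor m/C\rfloor$ as possible, followed by at most one smaller even part and at most one part equal to $1$. The Cooley--Tukey factorization \cite{CT} expresses $F_n$ as one DFT for each part, with relabelings and one twiddle layer of width $m$ between consecutive parts. A part equal to $1$ is a butterfly layer. Every other part is handled by the procedure above.
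\end{proof}

\subsection{Choosing the Table}

\begin{theorem}
\label{thm:upper}
Let $n=2^m$.
\begin{enumerate}
\item For every $1\le k\le m$ there is a flowgraph for the DFT with $O(kn^{1+1/k})$ operations. Apart from signs and a final scaling by a power of $1/2$, its constants come from a table of at most $k$ $n^{th}$ roots of unity. The implied constant is absolute.
\item Fix $0<\varepsilon<1$. For $m^\varepsilon\le k\le2^{m^{1-\varepsilon}}$ there is a butterfly network for the DFT with $O(n\log n)$ butterflies and $O(n\Delta(n,k))$ costly gates. Its table consists of at most $k$ $n^{th}$ roots of unity. The implied constants depend only on $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a digit length $1\le v\le m$, define
\[
\theta_t=\omega_{2^{\min(tv,m)}},\qquad 1\le t\le\lceil m/v\rceil.
\]
Put $\theta_0=1$. Each $\theta_{t-1}$ is a power of $\theta_t$ with exponent at most $2^v$. Expanding an exponent in the corresponding mixed radix shows that every power of $\omega_{2^d}$, for $d\le m$, has the form
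\begin{equation}
\label{eq:digits}
\prod_{t=1}^{\lceil d/v\rceil}\theta_t^{e_t},\qquad0\le e_t<2^v.
\end{equation}

For the first statement take $v=\lceil m/k\rceil$. The table of the $\theta_t$ has at most $k$ entries, and $2^v\le2n^{1/k}$. Apply Property \ref{prop:layers} with $w=v$ and $\varepsilon=2/3$.

By \eqref{eq:digits}, a twiddle layer of width $d$ takes at most $\lceil d/v\rceil2^vn$ multiplications. The numbers $\lceil d/v\rceil$ sum to $O(m/v+(m/v)^{2/3})=O(k)$. For a direct layer, multiply each input repeatedly by $\theta_1=\omega_{2^v}$ to obtain its $2^v$ rotations. Each output is then a sum of at most $2^v$ of these values. A direct layer thus takes $O(2^vn)$ operations, and there are $O(k)$ such layers. The butterfly layers take $O(mn)$ additions, and $m\le kv\le k2^v$. With the final scaling, the total is $O(k2^vn)=O(kn^{1+1/k})$.

For the second statement apply Property \ref{prop:layers} with $w=1$. A direct layer of width $1$ is a butterfly layer, so there are $O(m)$ butterfly layers in all. Normalize every butterfly. The product is then unitary and a positive multiple of $F_n$, so it equals $F_n/\sqrt n$. Over all twiddle layers, the numbers $\lceil d/v\rceil$ now sum to $O(m/v+m^\varepsilon)$.

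If $m^\varepsilon\le k\le m$, use the same $v$ and the same table as before. There are $O((k+m^\varepsilon)2^vn)=O(kn^{1+1/k})$ costly gates.

If $m<k\le2^{m^{1-\varepsilon}}$, we may assume $m\ge4$. Take $v=\lfloor\log_2(2k/m)\rfloor$, and store every $\theta_t^e$ with $1\le e<2^v$. This table has at most $\lceil m/v\rceil(2^v-1)\le m2^{v-1}\le k$ entries. A twiddle layer of width $d$ now takes at most $\lceil d/v\rceil n$ costly gates. Since $v\le m^{1-\varepsilon}$, the total is $O(nm/v)=O(n\Delta(n,k))$.
\end{proof}

\begin{example}
For $k=m$ the digit length is $v=1$. We obtain an FFT with $O(n\log n)$ operations whose only nontrivial twiddle factors are $\omega_8,\omega_{16},\omega_{32},\dots,\omega_n$.
\end{example}

\section{Results}
\label{sec:results}

Table \ref{tab:results} collects the bounds on costly multiplications. In the first three rows, the upper bound also holds for the total number of operations.

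\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Class} & \textbf{Table size} & \textbf{Lower bound} & \textbf{Upper bound}\\
\hline
All flowgraphs & $k$ fixed & $\Omega(n^{1+1/k})$ & $O(n^{1+1/k})$\\
\hline
All flowgraphs & $1\le k\le m$ & $(n/8)^{1+1/k}$ & $O(kn^{1+1/k})$\\
\hline
Unitary networks & $m^\varepsilon\le k\le m$ & $\Omega(kn^{1+1/k})$ & $O(kn^{1+1/k})$\\
\hline
Unitary networks & $m<k\le2^{m^{1-\varepsilon}}$ & $\Omega\big(\frac{nm}{\log(2k/m)}\big)$ & $O\big(\frac{nm}{\log(2k/m)}\big)$\\
\hline
\end{tabular}
\caption{Costly Multiplications for a DFT of Size $n=2^m$, with $0<\varepsilon<1$ Fixed}
\label{tab:results}
\end{table}

These bounds determine how fast the table must grow for the transform to be fast.

\begin{theorem}
\label{thm:thresholds}
Let $n$ run through the powers of two, and allow a table of size $k=k(n)$.
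\begin{enumerate}
\item Flowgraphs for the DFT with $n^{1+o(1)}$ operations exist if and only if $k\to\infty$.
\item Flowgraphs with $n(\log n)^{O(1)}$ operations exist if and only if $k=\Omega(\log n/\log\log n)$.
\item Butterfly networks with $O(n\log n)$ butterflies and costly gates exist if and only if $k=\Omega(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For sufficiency, apply Theorem \ref{thm:upper} with $\min(k,m)$ table entries.

For necessity, Theorem \ref{thm:lower} gives $k\ge(m-3)/\log_2(8M/n)$, which proves the first two statements. For the third, we need only consider $k\le m$. Theorem \ref{thm:unitary} then gives $k2^{m/k}=O(m)$. Thus $2^{m/k}=O(m/k)$, which forces $m/k$ to be bounded.
\end{proof}

\section{Conclusions and Future Work}

The extra operations that Haynal and Haynal observed for small tables cannot be avoided at large sizes by changing the flowgraph or by choosing other constants. With a fixed number $k$ of distinct constants outside $\Q(i)$, the best exact linear algorithm for a power-of-two DFT takes $\Theta(n^{1+1/k})$ operations. Roots of unity already attain this order. For butterfly networks with root-of-unity twiddle factors, the smallest table that allows $O(n\log n)$ operations has size $\Theta(\log n)$.

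Three questions remain open. First, when $k$ grows, our bounds for arbitrary flowgraphs differ by a factor of order $k$. In particular, we do not know whether a non-unitary flowgraph with $O(\log n)$ table entries can use $o(n\log n)$ costly multiplications. Second, we match the bound for unitary networks only for $m^\varepsilon\le k\le2^{m^{1-\varepsilon}}$. Third, Theorem \ref{thm:lower} applies to general lengths, but our construction relies on lifting inverses modulo powers of two. It would be interesting to know whether prime lengths require larger tables.

\end{document}
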